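\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb F}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\minrk}{\mathrm{minrk}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\blin}{\beta^{\mathrm{lin}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The linear rate of index coding on Desarguesian geometries in the defining characteristic}
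\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block design gives an index coding problem in which each receiver requests one point of a block and knows the others. Byrne and Calderini used the $p$-rank of the design as an upper bound on the min-rank. We prove converses for Desarguesian geometries of order $q=p^s$ and linear codes over fields of characteristic $p$. Suppose first that every incident point--block pair is a receiver. The optimal vector linear rate for $\PG(2,2^s)$ is then $(1+o(1))3^s$, so the incidence matrix is asymptotically optimal. For every $q$ the rate for $\PG(2,q)$ is at least $4/5$ of the $p$-rank, and for the flats of a geometry of dimension $m$ it is at least $\mathrm e^{-m}$ times the $p$-rank. For scalar linear codes on $\PG(2,q)$ we also treat arbitrary sets of receivers. If the receivers match the lines bijectively to the points, the min-rank is at least $2/5$ of the $p$-rank. The $p$-rank of the plane exceeds $q^{\log_2 3}$, whereas the usual acyclic lower bound is $O(q^{3/2})$.
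\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol \cite{BK}, a sender broadcasts to receivers that each want one message and already hold some of the others. The length of a shortest scalar linear code is the min-rank of the instance \cite{BBJK}, the least rank of a matrix with a prescribed pattern of zeros and ones. An upper bound requires only one such matrix. A lower bound must hold for every choice of the free entries, and over finite fields few methods are available.

Byrne and Calderini \cite{BC} studied instances whose side information comes from a $2$-design. The incidence matrix of the design is an index code, so its $p$-rank bounds the min-rank in characteristic $p$. By a theorem of Klemm this saves about half of the transmissions, or more, when $p$ divides the order. For a projective plane on $n$ points, the multicast bound saves only about $\sqrt n$. They verified that the incidence matrix is optimal for a binary instance on the Fano plane. It is natural to ask whether it remains close to optimal for larger geometries, or whether other coefficients, larger fields or longer blocks can do much better.

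The analogous rank problem over the complex numbers is well understood. Improving on \cite{BDWY}, Dvir, Saraf and Wigderson \cite[Theorem 1.3]{DSW} proved a bound which gives rank more than $n/2$ for every complex matrix with the support of a projective plane. Block matrices are treated in \cite{DGOS}. These proofs use matrix scaling and Hermitian inner products, and the conclusion fails in positive characteristic: the plane of order $2^s$ has $2$-rank $3^s+1$. Over finite fields, minimum ranks have been studied for the \emph{complements} of geometric designs \cite{Ton,JT}. For the planes themselves, in their own characteristic, we know of no earlier lower bound of larger order than the acyclic bound, which is $O(n^{3/4})$.

We show that for Desarguesian geometries of order $q=p^s$ the incidence matrix is close to optimal among linear codes of characteristic $p$. When all incident point--block pairs are receivers, the optimal vector linear rate is at least $\mathrm e^{-m}$ times the $p$-rank in dimension $m$, and at least $4/5$ of the $p$-rank in the plane. For planes of even order the factor is $1-2q^{-1/3}$, which determines the rate asymptotically. For scalar codes we also obtain the right order of magnitude when the receivers match the lines of the plane bijectively to its points, as in the Fano example of \cite{BC}. We make no claim about non-linear codes or other characteristics.

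The proofs tensor the code with a space of polynomials and count initial terms of Taylor expansions. This is a form of the polynomial method with multiplicities \cite{DKSS}, which Dhar and Dvir \cite{DD} expressed through ranks and tensor products in their work on Kakeya sets. We also borrow from Yu and Zhao \cite{YZ} the idea of choosing orders of vanishing by an optimization.

Section II recalls the geometric designs and Section III describes their index coding instances. Section IV gives the counting lemma and the bound in arbitrary dimension. Section V sharpens it for planes, and Section VI proves the asymptotic result for even order. Section VII treats arbitrary demands.

\section{Preliminaries}

Throughout, $p$ is a prime and $q=p^s$ with $s\ge1$. A \emph{form} is a homogeneous polynomial. Binomial coefficients $\binom jk$ are zero unless $0\le k\le j$.

\begin{definition}
Let $\cD=(\cP,\cB)$ be an incidence structure whose blocks are subsets of $\cP$. A \emph{flag} of $\cD$ is a pair $(P,B)$ with $P\in B\in\cB$. The \emph{$p$-rank} $\rk_p(\cD)$ is the dimension of the span of the indicator functions of the blocks over a field of characteristic $p$.
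\end{definition}

For $1\le d<m$, the \emph{geometric designs} $\AG_d(m,q)$ and $\PG_d(m,q)$ consist of the points and the $d$-dimensional flats of the affine and the projective space of dimension $m$ over $\Fq$. Their $p$-ranks were computed by Hamada \cite{Ham}. We write $\PG(2,q)$ for the plane $\PG_1(2,q)$, and put
$$
\theta_q=\binom{p+1}{2}^{s}.
$$
The following classical formula can be found in \cite{AK}.

\begin{theorem}\label{th:prank}
The $p$-rank of $\PG(2,q)$ is $\theta_q+1$.
\end{theorem}

Let $K_j$ be the set of $k$ with $\binom jk\not\equiv0\pmod p$. By Lucas' theorem, $k\in K_j$ if and only if each base $p$ digit of $k$ is at most the corresponding digit of $j$. Hence
\begin{equation}\label{eq:lucas}
\sum_{j=0}^{q-1}|K_j|=\theta_q .
\end{equation}

\section{Index coding on a design}

\begin{definition}
An \emph{instance on} $\cD=(\cP,\cB)$ is a set $\cI$ of flags, called receivers. There is a message $X_P$ for each $P\in\cP$. The receiver $(P,B)$ requests $X_P$ and knows $X_{P'}$ for all $P'\in B\setminus\{P\}$. The \emph{complete instance} $\cI(\cD)$ consists of all flags.
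\end{definition}

The instances said in \cite{BC} to coincide with $\cD$ are of this form.

\begin{definition}
A \emph{linear index code} of block length $t$ and length $N$ over a field $\FF$ is a linear map $(\FF^t)^{\cP}\to\FF^N$ such that every receiver can recover its request from the image of $(X_P)_{P\in\cP}$ and its side information. Its \emph{rate} is $N/t$. We denote by $\blin_p(\cI)$ the infimum of the rate over all $t$ and all fields of characteristic $p$. The least length of a code over $\FF$ with $t=1$ is $\minrk_\FF(\cI)$.
\end{definition}

We regard the row space of the encoding matrix as a space $R$ of functions $\cP\to\FF^t$. Its dimension is at most $N$. We say that $R$ \emph{serves} the flag $(P,B)$ if for every $\xi\in\FF^t$ there is a word $c\in R$ that vanishes outside $B$ and has $c(P)=\xi$. The next lemma is standard (cf.\ \cite{BBJK}).

\begin{lemma}\label{lm:decode}
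The receiver $(P,B)$ can recover its request if and only if $R$ serves $(P,B)$.
\end{lemma}
\begin{proof}
Recovery is possible exactly when every element of $R^\perp$ that vanishes on $B\setminus\{P\}$ also vanishes at $P$. On taking orthogonal complements, this says that every function supported on $\{P\}$ is the sum of a word of $R$ and a function supported on $B\setminus\{P\}$.
\end{proof}

Extending the field preserves both the dimension of $R$ and the flags that it serves. In proving lower bounds we therefore take $\FF$ to be algebraically closed of characteristic $p$. In particular, $\Fq\subset\FF$.

The indicator function of a block serves every flag on that block. This gives the upper bound used in \cite{BC}.

\begin{proposition}[\cite{BC}]\label{prop:upper}
If $\cI$ is an instance on $\cD$ and $\FF$ has characteristic $p$, then
$$
\blin_p(\cI)\le\minrk_\FF(\cI)\le\rk_p(\cD).
$$
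\end{proposition}

\begin{remark}\label{rm:acyclic}
The acyclic bound \cite{BBJK} is the largest $k$ for which there are receivers $(P_1,B_1),\dots,(P_k,B_k)$ with $P_j\notin B_i$ for $i<j$. The first $\lfloor k/2\rfloor$ of these blocks miss the last $\lfloor k/2\rfloor$ of these points. The incidence matrix of a plane of order $q$ has singular values $q+1$ and $\sqrt q$, so the expander mixing lemma gives $\lfloor k/2\rfloor\le\sqrt q\,(q^2+q+1)/(q+1)$. Thus $k=O(q^{3/2})$. On the other hand $\theta_q\ge q^{\log_23}$ for all $q$, and $\theta_q>q^2/2$ for prime $q$.
\end{remark}

\section{A bound from Taylor expansions}

Let $\cP$ be a finite subset of $\FF^m$, let $R$ be a space of functions $\cP\to\FF^t$, and let $T$ be a finite-dimensional space of polynomials in $m$ variables. Fix a positive integer $D$ and write $z=(z_1,\dots,z_m)$. We define a linear map
$$
\Phi:R\otimes T\longrightarrow\cA=\bigoplus_{P\in\cP}\FF^t\otimes\FF[z]_{<D},
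\qquad
c\otimes g\longmapsto\big(c(P)\otimes g(P+z)\big)_{P\in\cP},
$$
where terms of degree at least $D$ in $z$ are discarded.

Fix also an integer $h_P$ for each $P\in\cP$. A term of degree $j$ in the summand $P$ has \emph{weight} $j-h_P$. The \emph{initial part} of a non-zero element of $\cA$ is the sum of its terms of least weight. Until Section VII all the $h_P$ are zero.

\begin{definition}
A non-zero form $\eta\in\FF[z]_{<D}$ is \emph{isolated at} $P$ if, for every non-zero $\xi\in\FF^t$, some element of the image of $\Phi$ has initial part equal to $\xi\otimes\eta$ in the summand $P$ and zero in all other summands. Let $H_P$ be the span of the forms isolated at $P$.
\end{definition}

\begin{lemma}\label{lm:count}
We have
$$
t\sum_{P\in\cP}\dim H_P\le\rk(\Phi)\le\dim R\cdot\dim T.
$$
\end{lemma}
\begin{proof}
The second inequality is clear. For the first, choose a basis of $\FF^t$ and, for each $P$, a basis of $H_P$ consisting of isolated forms. We obtain $t\sum_P\dim H_P$ elements of the image of $\Phi$ with linearly independent initial parts. Consider a non-trivial linear combination of these elements, and the least weight of an initial part that occurs in it. The component of that weight is a non-trivial combination of initial parts, and so is non-zero. Hence the elements are independent.
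\end{proof}

We will isolate a form using a single word of $R$, of which we need to know only one value and a block containing its support. This is why the resulting bounds hold for all choices of coefficients.

\begin{theorem}\label{th:geom}
Let $1\le d<m$ and let $\cD$ be $\AG_d(m,q)$ or $\PG_d(m,q)$. Then
$$
\mathrm e^{-m}\,\rk_p(\cD)\le\blin_p(\cI(\cD))\le\rk_p(\cD).
$$
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. Suppose first that $\cD=\AG_d(m,q)$ and that $R$ serves all its flags. Let $T$ consist of the polynomials of degree at most $m(q-1)$, and let $D=m(q-1)+1$.

Let $W$ be a $d$-dimensional subspace of $\Fq^m$. Choose independent linear forms $\ell_1,\dots,\ell_m$ over $\Fq$ such that $W$ is defined by $\ell_{d+1}=\dots=\ell_m=0$. Let $\eta$ be a non-zero form in $\ell_{d+1},\dots,\ell_m$ of degree at most $(m-d)(q-1)$. For $P\in\Fq^m$ put
$$
g(x)=\eta(x-P)\prod_{i=1}^d\big(1-\ell_i(x-P)^{q-1}\big)\in T.
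$$
If $P'\in P+W$, then $g(P'+z)$ is $\eta(z)$ times a polynomial whose constant term is $1$ for $P'=P$ and $0$ otherwise. Given $\xi\neq0$, take $c\in R$ supported on $P+W$ with $c(P)=\xi$. The initial part of $\Phi(c\otimes g)$ is $\xi\otimes\eta$ at $P$ and zero elsewhere. So $\eta$ is isolated at $P$.

It follows that $H_P$ contains $\prod_{i>d}\big(1-(\ell_i-b_i)^{q-1}\big)$ for every $W$ and all $b_i\in\Fq$. As functions on $\Fq^m$, these polynomials are the indicators of all the $d$-flats. Therefore $\dim H_P\ge\rk_p(\cD)$. Since $\dim T=\binom{mq}{m}\le(mq)^m/m!$, Lemma \ref{lm:count} gives
\begin{equation}\label{eq:affine}
\frac{\dim R}{t}\ge\frac{m!}{m^m}\,\rk_p(\AG_d(m,q))\ge\mathrm e^{1-m}\,\rk_p(\AG_d(m,q)).
\end{equation}

Now let $\cD=\PG_d(m,q)$. Choose $\rk_p(\cD)$ points whose columns in the block--point incidence matrix are independent. By averaging, some hyperplane contains at most half of them. Deleting this hyperplane leaves $\AG_d(m,q)$, so $\rk_p(\AG_d(m,q))\ge\frac12\rk_p(\cD)$. A space serving all flags of $\cD$ restricts to a space serving all flags of $\AG_d(m,q)$. The result follows from \eqref{eq:affine}.
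\end{proof}

\begin{remark}\label{rm:lifted}
Suppose that in a linear code $C\subseteq(\FF^t)^\cP$ every symbol is determined by the other symbols of any block through it. Then $C^\perp$ serves all flags, so $\dim(C^\perp)/t\ge\blin_p(\cI(\cD))$. For $\AG_1(m,q)$ the standard example is the lifted Reed--Solomon code of degree $q-2$ \cite{GKS}, whose redundancy is the $p$-rank. For fixed $m$, Theorem \ref{th:geom} shows that this redundancy is optimal up to a constant factor among linear codes of characteristic $p$ with the same repair groups.
\end{remark}

\section{On projective planes}

In the plane we write $(x,y)$ for the coordinates and $(u,v)$ for the local variables $z$. Let $\cN$ be the incidence structure formed by $\Fq^2$ and the $q^2$ lines $y=ax+b$ with $a,b\in\Fq$. For a space $R$ of functions on $\Fq^2$, let $x^QR$ be its image under pointwise multiplication by $x^Q$. The first lemma uses the symmetry between the points and lines of $\cN$.

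\begin{lemma}\label{lm:dual}
Let $Q$ be a power of $p$. Suppose that $\cI(\PG(2,q))$ has a linear code of block length $t$ and length $N$ over $\FF$. Then there is a space $R$ of functions $\Fq^2\to\FF^t$ that serves all flags of $\cN$ and satisfies
$$
\dim R\le N-t,\qquad\dim(R+x^QR)\le\tfrac32\dim R.
$$
\end{lemma}
\begin{proof}
Restrict the row space of the code to the affine points. The words supported on the line at infinity form a space of dimension at least $t$, so the restriction has dimension at most $N-t$. It serves all flags of $\cN$.

For each line $L$ of $\cN$ choose $t$ words of the restriction, supported on $L$, whose values at every point of $L$ form a basis of $\FF^t$. This is possible because $\FF$ is infinite and each point requires the non-vanishing of one non-zero polynomial, a determinant. Let $M$ be the matrix having all these words as rows. Its $t\times t$ block in position $((a,b),(x,y))$ is invertible if $y=ax+b$ and zero otherwise. Its rank $\rho$ is at most $N-t$.

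Write $M=UV$, where $U$ has $\rho$ columns. Let $D_x,D_y$ be the diagonal matrices with entries $x^Q,y^Q$, indexed by the columns of $M$. Define $D_a,D_b$ in the same way on the rows. Since $y=ax+b$ implies $y^Q=a^Qx^Q+b^Q$, we have $MD_y=D_aMD_x+D_bM$. That is,
$$
\begin{pmatrix}U&-D_aU&-D_bU\end{pmatrix}
\begin{pmatrix}VD_y\\VD_x\\V\end{pmatrix}=0.
$$
The ranks of these two factors have sum at most $3\rho$. If $R_1$ is the row space of $M$ and $R_2$ its column space, we deduce that
$$
\dim(R_1+x^QR_1)+\dim(R_2+a^QR_2)\le3\rho.
$$
The space $R_1$ serves all flags of $\cN$. So does $R_2$, viewed in the plane with coordinates $(a,b)$, because the incidence relation can be written as $b=-xa+y$. One of these two spaces has the required properties.
\end{proof}

\begin{definition}\label{def:H}
Let $Q$ be a power of $p$. We denote by $H(Q)$ the span of the forms
$$
(v-au)^{i}\,\eta(u,v),
$$
where $a\in\Fq$, $\eta$ is a form of degree $\mu-1$, and the integers $i\ge0$, $\mu\ge1$ satisfy
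$$
i+\mu\le Q,\qquad i+\mu q\le2Q-1.
$$
\end{definition}

\begin{proposition}\label{prop:plane}
For every power $Q$ of $p$,
$$
\blin_p(\cI(\PG(2,q)))\ge1+\frac{4q^2\dim H(Q)}{Q(5Q-1)}.
$$
\end{proposition}
\begin{proof}
Take $R$ from Lemma \ref{lm:dual}. Let $D=Q$, and let $T$ consist of the polynomials of total degree at most $2Q-2$ and of degree less than $Q$ in $y$.

Let $P=(x_0,y_0)$ lie on the line $L$ with equation $y=ax+b$. For $i,\mu$ and $\eta\ne0$ as in Definition \ref{def:H}, put
$$
g=(y-ax-b)^i\;\eta(x-x_0,y-y_0)\;\big(1-(x-x_0)^{q-1}\big)^{\mu}.
$$
Its total degree is $i+\mu q-1$ and its degree in $y$ is at most $i+\mu-1$, so $g\in T$. Its expansion at $P$ begins with $(v-au)^i\eta$, of degree $i+\mu-1<Q$. At every other point of $L$ it vanishes to order at least $i+\mu$. Tensoring $g$ with words of $R$ supported on $L$ shows that $(v-au)^i\eta$ is isolated at $P$. By Lemma \ref{lm:count},
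$$
\rk(\Phi)\ge tq^2\dim H(Q).
$$

We now bound $\rk(\Phi)$ from above. A basis of $T$ is given by the $Q^2$ monomials $x^ky^l$ with $k,l<Q$, together with the $\binom Q2$ monomials $x^Qx^ky^l$ with $k+l\le Q-2$. Since $(x_0+u)^Q=x_0^Q+u^Q$ and terms of degree at least $Q$ are discarded,
$$
\Phi(c\otimes x^Qx^ky^l)=\Phi(x^Qc\otimes x^ky^l).
$$
Here $\Phi$ is extended to $R+x^QR$ by the same formula. Consequently
$$
\rk(\Phi)\le\Big(Q^2-\binom Q2\Big)\dim R+\binom Q2\dim(R+x^QR)\le\frac{Q(5Q-1)}4\,(N-t).
$$
Comparing the two bounds proves the claim.
\end{proof}

\begin{theorem}\label{th:plane}
For every $q=p^s$,
$$
\tfrac45(\theta_q+1)<1+\frac{4q}{5q-1}\,\theta_q\le\blin_p(\cI(\PG(2,q)))\le\theta_q+1.
$$
\end{theorem}
\begin{proof}
Take $Q=q$ and $\mu=1$. For $i<q$, the space $H(q)$ contains $(v-au)^i$ for all $a\in\Fq$. As a polynomial in $a$ this has degree less than $q$, so $H(q)$ contains each of its coefficients. These include non-zero multiples of $u^kv^{i-k}$ for all $k\in K_i$. Thus $\dim H(q)\ge\theta_q$ by \eqref{eq:lucas}. Apply Proposition \ref{prop:plane} for the lower bound, and Proposition \ref{prop:upper} with Theorem \ref{th:prank} for the upper bound.
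\end{proof}

\begin{example}
For $q=2$ and $q=3$ the lower bounds are $11/3$ and $43/7$. Since min-rank is an integer, the complete instances have min-rank exactly $4$ and $7$ over every field of characteristic $2$ and $3$, respectively.
\end{example}

\section{On planes of even order}

In this section $p=2$. We remove the factor $4/5$, asymptotically, by taking $Q$ much larger than $q$. Fix $r$ with $0\le r<s$ and put
$$
J=2^r,\qquad Q=Jq,\qquad\mu_j=2J-1-j\quad(0\le j<J).
$$
Note that $\mu_j\ge J>j$.

We first reduce the estimation of $\dim H(Q)$ to the ranks of submatrices of Pascal's triangle modulo $2$. Let $W_j\subset\FF[a]$ be the span of the monomials $a^k$ with $k\in K_j$. By Lucas' theorem, the polynomials $(1+a)^k$ with $k\in K_j$ also form a basis of $W_j$. A \emph{window} is a set of $\mu_j$ consecutive integers. For $e\ge0$ define
$$
S(j,e)=\sum_{I}\rk\left(\binom{e}{l-k}\right)_{l\in I,\;k\in K_j},
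$$
where $I$ runs over all windows and ranks are taken in characteristic $2$. The matrix for $I$ represents the map that sends $f\in W_j$ to the coefficients of $(1+a)^ef$ with degrees in $I$.

\begin{lemma}\label{lm:windows}
We have $\displaystyle\dim H(Q)\ge\sum_{0\le j<J}\ \sum_{0\le e<q-2J}S(j,e)$.
\end{lemma}
\begin{proof}
Fix $j,e$ in these ranges and write $\mu=\mu_j$. Then $0\le e+\mu-1<q$, and $i=qj+e$ satisfies the conditions of Definition \ref{def:H}. The resulting forms have degree $qj+e+\mu_j-1$, which determines $(j,e)$. It suffices to find $S(j,e)$ independent forms of this degree.

For $a\in\Fq$ we have
$$
(v+au)^{qj+e}=(v^q+au^q)^j(v+au)^e.
$$
The right side has degree $j+e<q$ as a polynomial in $a$. Hence $H(Q)$ contains the product of its coefficient of $a^l$ with $u^bv^{\mu-1-b}$, for every integer $l$ and $0\le b<\mu$. Put $\omega=l+b$. After setting $v=1$, this product is
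$$
\sum_{k\in K_j}\binom{e}{l-k}u^{qk+(\omega-k)}.
$$
In a non-zero term we have $0\le\omega-k<q$, so the exponent determines both $k$ and $\omega$. Thus different values of $\omega$ involve disjoint sets of monomials. For fixed $\omega$, the index $l$ runs through the window $\{\omega-\mu+1,\dots,\omega\}$, and the span has dimension equal to the rank for that window.
\end{proof}

Every $e\ge0$ can be written uniquely as
\begin{equation}\label{eq:digits}
e=\varepsilon+2\Lambda E,\qquad\varepsilon=\Lambda-\delta,\qquad\Lambda=2^\kappa J,
\end{equation}
with integers $\kappa,E\ge0$ and $1\le\delta\le J$. Here $\kappa$ is the number of trailing binary ones of $\lfloor e/J\rfloor$. We then have
\begin{equation}\label{eq:copies}
(1+a)^ef=\sum_{i\in K_E}a^{2\Lambda i}\,(1+a)^\varepsilon f.
\end{equation}
We treat a single summand first.

\begin{lemma}\label{lm:single}
Let $\varepsilon,\Lambda,\delta$ be as in \eqref{eq:digits}, let $0\le j<J$, and write $\mu=\mu_j$. If $\Lambda=J$, then $S(j,\varepsilon)\ge|K_j|(\varepsilon+\mu)$. If $\Lambda\ge2J$, then
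$$
S(j,\varepsilon)\ge|K_j|(\varepsilon+\mu)-\sum_{k\in K_j,\;k\ge\delta}\big(\Lambda-2J+2(j-k)+\delta+1\big).
$$
\end{lemma}
\begin{proof}
Let $\rho(w)$ be the rank for the window $\{w,\dots,w+\mu-1\}$. The map $f(a)\mapsto a^jf(1/a)$ preserves $W_j$ and reverses the coefficients of $(1+a)^\varepsilon f$. Therefore
$$
\rho(w)=\rho(w^*),\qquad\text{where } w^*=\varepsilon+j-\mu+1-w.
$$
Since $\mu>j$, we have $\min(w,w^*)\le\varepsilon$. So it is enough to consider $w\le\varepsilon$.

If $w\le0$, comparison of lowest terms shows that the kernel is spanned by the $a^k$ with $k\in K_j$ and $k\ge w+\mu$. Thus $\rho(w)$ is the number of $k\in K_j$ with $k<w+\mu$.

Now let $1\le w\le\varepsilon$, and let $f$ be in the kernel. Write $f=f_0+(1+a)^\delta f_1$ with $\deg f_0<\delta$ and $\deg f_1\le j-\delta$. Then
$$
(1+a)^\varepsilon f=g+(1+a^\Lambda)f_1,\qquad g=(1+a)^\varepsilon f_0,\qquad\deg g<\Lambda.
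$$
The coefficient of $a^l$ in $g$ vanishes whenever
$$
\max(w,\,j-\delta+1)\le l<\min(w+\mu,\,\Lambda).
$$
There are at least $\delta$ such $l$, because $\mu\ge\delta$, $\mu>j$, $\Lambda-w\ge\delta$ and $\Lambda>j$. Hence some cyclic shift of $g$ modulo $1+a^\Lambda=(1+a)^\Lambda$ has degree less than $\Lambda-\delta=\varepsilon$. This shift is still divisible by $(1+a)^\varepsilon$, so $g=0$.

It follows that $f=(1+a)^\delta f_1$ and that $f_1+a^\Lambda f_1$ has zero coefficients on the window. As $w+\mu>j$, this gives $\deg f_1<w$. Thus $f$ lies in the span of the $(1+a)^k$ with $k\in K_j$ and $\delta\le k<\delta+w$, and
$$
\rho(w)\ge|K_j|-|\{k\in K_j:\delta\le k<\delta+w\}|.
$$
If $\Lambda=J$, then $\mu\ge\Lambda$ and the window also contains $\Lambda,\dots,\Lambda+w-1$. In that case $f_1=0$ and $\rho(w)=|K_j|$.

We sum these bounds, applied at $\min(w,w^*)$, by counting the contribution of each $k\in K_j$. There are $\varepsilon+\mu+j-2k$ integers $w$ with $k<\min(w,w^*)+\mu$. Since $K_j$ is invariant under $k\mapsto j-k$, these numbers add up to $|K_j|(\varepsilon+\mu)$. If $\Lambda\ge2J$ and $k\ge\delta$, we must subtract the number of $w$ with $\min(w,w^*)>k-\delta$. This number is
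$$
\varepsilon+j-\mu-2(k-\delta)=\Lambda-2J+2(j-k)+\delta+1,
$$
which is positive.
\end{proof}

Let $\pi(E)$ denote the number of $i$ such that both $i$ and $i+1$ lie in $K_E$.

\begin{lemma}\label{lm:copies}
With the notation \eqref{eq:digits}, if $\Lambda\ge2J$ then $S(j,e)=|K_E|\,S(j,\varepsilon)$. If $\Lambda=J$, then
$$
S(j,e)\ge|K_E|\,S(j,\varepsilon)-\pi(E)\,|K_j|\max(0,\varepsilon-j-1).
$$
\end{lemma}
\begin{proof}
Write $\mu=\mu_j$. The summands of \eqref{eq:copies} are supported on the disjoint intervals $[2\Lambda i,\,2\Lambda i+\varepsilon+j]$. A window can meet the intervals for $i<i'$ only if
$$
2\Lambda(i'-i)\le\varepsilon+j+\mu-1<\Lambda+2J.
$$
This forces $\Lambda=J$ and $i'=i+1$, and the first assertion follows.

Let $\Lambda=J$, and consider a window that meets two intervals. After translation they are $[0,\varepsilon+j]$ and $[2J,\,2J+\varepsilon+j]$. Let the window start at $w$. It contains a final segment of the first interval and an initial segment of the second. By comparison of highest and of lowest terms, the kernels for the two summands are spanned by the monomials $a^k\in W_j$ with $k<w-\varepsilon$ and with $k\ge w+\mu-2J$, respectively. The joint rank is therefore the sum of the two ranks, less the number of $k\in K_j$ with
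$$
w-\varepsilon\le k<w+\mu-2J.
$$
For each $k$, these inequalities hold for $\max(0,\varepsilon+\mu-2J)=\max(0,\varepsilon-j-1)$ values of $w$.
\end{proof}

\begin{lemma}\label{lm:sum}
Let $\sigma=s-r$. Then
$$
\dim H(Q)\ge3^r\left(3^\sigma\,\frac{5J^2-J}{4}-2^{\sigma+1}J^2\right).
$$
\end{lemma}
\begin{proof}
There are $3^r$ pairs $(j,k)$ with $0\le j<J$ and $k\in K_j$. We write $\langle\,\cdot\,\rangle$ for the average over these pairs. Put
$$
k_1=k,\qquad k_2=j-k,\qquad k_3=J-1-j.
$$
The pairs correspond to the ways of distributing the $r$ binary ones of $J-1$ among $k_1,k_2,k_3$. Averages are therefore invariant under permutations of the $k_i$. Set $C=\binom J2$ and $\lambda=\langle\binom{k_3}{2}\rangle$. Since $k_1+k_2+k_3=J-1$, we get $J\langle k_i\rangle=2C/3$ and
\begin{equation}\label{eq:average}
\Big\langle k_1(2k_2+1)+\binom{k_1+1}{2}\Big\rangle+\lambda
=\big\langle k_1(k_1+k_2+k_3+1)\big\rangle=\frac{2C}3.
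\end{equation}

Fix $\kappa$ and $E$. The terms in Lemmas \ref{lm:single} and \ref{lm:copies} have the following sums over $\delta$:
\begin{align*}
\sum_{\delta=1}^J(\varepsilon+\mu_j)&=J\Lambda+C+Jk_3,\\
\sum_{\delta=1}^{k_1}(\Lambda-2J+2k_2+\delta+1)&=k_1(\Lambda-2J)+k_1(2k_2+1)+\binom{k_1+1}2,\\
\sum_{\delta=1}^J\max(0,\,J-\delta-j-1)&=\binom{k_3}{2}.
\end{align*}
Put $c_\kappa=2^\kappa(J^2-2C/3)+7C/3$. Averaging and using \eqref{eq:average}, we obtain
\begin{equation}\label{eq:rows}
3^{-r}\sum_{j=0}^{J-1}\sum_{\delta=1}^JS(j,e)\ge
\begin{cases}
|K_E|\,c_0-\pi(E)\,\lambda&\text{if }\kappa=0,\\
|K_E|\,(c_\kappa+\lambda)&\text{if }\kappa\ge1.
\end{cases}
\end{equation}

The range $0\le e<q-J$ corresponds to $0\le\kappa<\sigma$ and $0\le E<2^{\sigma-\kappa-1}$. For each such $\kappa$, the numbers $|K_E|$ have sum $3^{\sigma-\kappa-1}$ by \eqref{eq:lucas}. Moreover,
$$
\sum_{E<2^{\sigma-1}}\pi(E)=\sum_{b=0}^{\sigma-2}3^{\sigma-2-b}=\sum_{\kappa=1}^{\sigma-1}3^{\sigma-\kappa-1}.
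$$
Indeed, if $i$ has exactly $b$ trailing ones, then $i,i+1\in K_E$ forces the last $b+1$ digits of $E$ to be ones, and leaves three choices for each remaining pair of digits of $i$ and $E$. So the terms involving $\lambda$ cancel, and the right sides of \eqref{eq:rows} have sum
$$
\sum_{\kappa=0}^{\sigma-1}3^{\sigma-\kappa-1}c_\kappa
=(3^\sigma-2^\sigma)\Big(J^2-\frac{2C}3\Big)+(3^\sigma-1)\frac{7C}6.
$$
To restrict to $e<q-2J$, we omit the case $\kappa=0$, $E=2^{\sigma-1}-1$. Its contribution to this sum is at most $2^{\sigma-1}(J^2+5C/3)$. Lemma \ref{lm:windows} now gives
$$
3^{-r}\dim H(Q)\ge3^\sigma\Big(J^2+\frac C2\Big)-2^\sigma\Big(\frac{3J^2}2+\frac C6\Big)-\frac{7C}6.
$$
The claim follows from $J^2+C/2=(5J^2-J)/4$, $C\le J^2/2$ and $\sigma\ge1$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:even}
Let $q=2^s$. Then
$$
1+\big(1-2q^{-1/3}\big)3^s\le\blin_2(\cI(\PG(2,q)))\le1+3^s.
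$$
\end{theorem}
\begin{proof}
The upper bound is contained in Theorem \ref{th:plane}. By Proposition \ref{prop:plane} and Lemma \ref{lm:sum},
$$
\blin_2(\cI(\PG(2,q)))-1\ge\frac{4\dim H(Q)}{5J^2}
\ge3^s\left(1-\frac1{5J}-\frac85\Big(\frac23\Big)^{s-r}\right).
$$
Take $r=\lfloor s/3\rfloor$. Then $J\ge q^{1/3}/2$ and $(2/3)^{s-r}\le(4/9)^{s/3}\le q^{-1/3}$.
\end{proof}

Thus, on the complete instance, broadcasting a basis of the binary line sums is asymptotically optimal among linear codes of all block lengths over all fields of characteristic $2$.

\section{On planes with arbitrary demands}

If only some flags are receivers, a matrix that fits the instance may have zeros at many incident positions. Its rows can then have very different supports, and we must choose the orders of vanishing accordingly. The choice below is modelled on \cite{YZ}. In this section $p$ is arbitrary and $t=1$.

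\begin{lemma}\label{lm:weights}
Let $M=(M_{L,P})$ be a square matrix with no zero on its diagonal. Write $L\sim P$ if $M_{L,P}\ne0$. There are integers $h_P$ and $g_L$ such that the numbers $\mu_{L,P}=\max(0,h_P-g_L)$ satisfy
$$
\sum_{L\sim P}\mu_{L,P}\ge q\quad\text{for every column }P,
\qquad
\sum_{P\sim L}\max(0,\mu_{L,P}-1)\le q\quad\text{for every row }L.
$$
\end{lemma}
\begin{proof}
Consider the integer-valued function
$$
\Psi(h,g)=\sum_{L\sim P}\binom{\mu_{L,P}}2-q\Big(\sum_Ph_P-\sum_Lg_L\Big).
$$
It is at least the sum of $\binom{\mu_{L,P}}2-q\mu_{L,P}$ over the diagonal positions. Hence it is bounded below and attains a minimum. Increasing $h_P$ by one changes $\Psi$ by $\sum_{L\sim P}\mu_{L,P}-q$. Increasing $g_L$ by one changes it by $q-\sum_{P\sim L}\max(0,\mu_{L,P}-1)$. At a minimum all these changes are non-negative.
\end{proof}

\begin{theorem}\label{th:term}
Let $M$ be a matrix over a field of characteristic $p$, with rows indexed by distinct lines and columns by distinct points of $\PG(2,q)$. Suppose that $M_{L,P}=0$ whenever $P\notin L$, and that $M$ has $\nu$ non-zero entries in distinct rows and distinct columns. Then
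$$
\rk(M)\ge\frac{2\,\theta_q}{q(5q+1)}\,\nu.
$$
\end{theorem}
\begin{proof}
By passing to a submatrix we may assume that $M$ is $\nu\times\nu$ with no zero on its diagonal. Let $R$ be its row space over the algebraically closed field $\FF$.

In the projective plane over $\FF$, choose a point $O$ on no line of $\PG(2,q)$, and a line through $O$ containing no point of $\PG(2,q)$. Take these as the vertical direction and the line at infinity. The points $P=(x_P,y_P)$ are now affine with distinct first coordinates, and each line $L$ has an equation $y=a_Lx+b_L$ over $\FF$.

Take $h_P$, $g_L$ and $\mu_{L,P}$ from Lemma \ref{lm:weights}, and use the $h_P$ to define the weights of Section IV. Let $D=q$. Let $T$ consist of the polynomials of total degree less than $3q$ and of degree less than $q$ in $y$. Then $\dim T=q(5q+1)/2$.

Suppose that $L\sim P$, $0\le i\le j<q$ and $i<\mu_{L,P}$. Put
$$
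G=(y-a_Lx-b_L)^{j-i}(x-x_P)^i\prod_{P'\sim L,\;P'\ne P}\Big(\frac{x-x_{P'}}{x_P-x_{P'}}\Big)^{\mu_{L,P'}}.
$$
The product runs over at most $q$ points, so its degree is at most $2q$ by Lemma \ref{lm:weights}. Thus $G\in T$. The expansion of $G$ at $P$ begins with $(v-a_Lu)^{j-i}u^i$, which has weight $j-h_P$. At any other $P'\sim L$, every term has weight at least
$$
j-i+\mu_{L,P'}-h_{P'}\ge j-i-g_L>j-h_P,
$$
since $0\le i<\mu_{L,P}$ implies $\mu_{L,P}=h_P-g_L$. Tensoring $G$ with multiples of the row $L$ shows that $(v-a_Lu)^{j-i}u^i$ is isolated at $P$.

Fix $P$ and $j<q$. Let $\varphi$ be a linear functional on the forms of degree $j$ that vanishes on those in $H_P$. The polynomial $F(a)=\varphi((v-au)^j)$ has degree at most $j$. For $L\sim P$ we have
$$
F(a_L+w)=\sum_{i=0}^j\binom ji(-w)^i\,\varphi\big((v-a_Lu)^{j-i}u^i\big),
$$
so $(a-a_L)^{\mu_{L,P}}$ divides $F$. The slopes of the lines through $P$ are distinct, and $\sum_{L\sim P}\mu_{L,P}\ge q>j$. Hence $F=0$, and $\varphi(u^kv^{j-k})=0$ for all $k\in K_j$. Since $\varphi$ was arbitrary, these monomials lie in $H_P$. By \eqref{eq:lucas}, $\dim H_P\ge\theta_q$. Lemma \ref{lm:count} completes the proof.
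\end{proof}

The \emph{matching number} $\nu(\cI)$ of an instance is the largest number of its receivers that have distinct points and distinct blocks.

\begin{corollary}\label{cor:demands}
Let $\cI$ be any instance on $\PG(2,q)$, let $n=q^2+q+1$, and let $\FF$ be any field of characteristic $p$. Then
$$
\frac25\cdot\frac{\nu(\cI)}{n}\,(\theta_q+1)\le\minrk_\FF(\cI)\le\min\{\nu(\cI),\,\theta_q+1\}.
$$
If $q=p$, then $\nu(\cI)/5\le\minrk_\FF(\cI)\le\nu(\cI)$.
\end{corollary}
\begin{proof}
Choose $\nu(\cI)$ receivers with distinct points and distinct lines. For each of them, Lemma \ref{lm:decode} gives a word in the row space of an optimal code that is supported on its line and non-zero at its point. Apply Theorem \ref{th:term} to these words. Since $\theta_q\ge3q/2$, we have $(4q+5)\theta_q\ge q(5q+1)$, which is equivalent to
$$
\frac{\theta_q}{q(5q+1)}\ge\frac{\theta_q+1}{5n}.
$$
For $q=p$ the constant in Theorem \ref{th:term} is $(p+1)/(5p+1)>1/5$. This proves the lower bounds.

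By K\H{o}nig's theorem there is a set of $\nu(\cI)$ points and lines that contains the point or the line of every receiver. Sending the message at each chosen point and the sum along each chosen line gives a code of length $\nu(\cI)$. The other upper bound is Proposition \ref{prop:upper}.
\end{proof}

\begin{example}
Match each point $P$ of $\PG(2,q)$ with a line $L_P$ through it, using every line once. The side information digraph has an arc from $P$ to each other point of $L_P$. For every such matching, its min-rank in characteristic $p$ lies between $\frac25(\theta_q+1)$ and $\theta_q+1$. For prime $q$ we obtain digraphs of order $n$ whose min-rank in that characteristic is at least $n/5$, although their acyclic induced subgraphs have $O(n^{3/4})$ vertices by Remark \ref{rm:acyclic}.
\end{example}

The table collects our lower bounds on the ratio of the optimal rate in characteristic $p$ to the $p$-rank. In every case the ratio is at most $1$.

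\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Design}&\textbf{Receivers}&\textbf{Codes}&\textbf{Ratio at least}&\textbf{Result}\\
\hline
$\PG(2,q)$, $q$ even&all flags&vector linear&$1-2q^{-1/3}$&Theorem \ref{th:even}\\
\hline
$\PG(2,q)$&all flags&vector linear&$4/5$&Theorem \ref{th:plane}\\
\hline
$\AG_d(m,q)$, $\PG_d(m,q)$&all flags&vector linear&$\mathrm e^{-m}$&Theorem \ref{th:geom}\\
\hline
$\PG(2,q)$&any perfect matching&scalar linear&$2/5$&Corollary \ref{cor:demands}\\
\hline
\end{tabular}
\end{center}

\begin{remark}
We do not know whether $\blin_p(\cI(\PG(2,q)))$ equals $\theta_q+1$ for every $q$. Nor do we know whether Corollary \ref{cor:demands} extends to vector linear codes. The map $\Phi$ requires the code and the geometry to be linear over a common field, so the method gives no bound for non-linear codes or for codes of another characteristic.
\end{remark}

\end{document}
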